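# Exact Tours and Steiner Trees Through Planar Discs and Bounded-Size Polygons in Almost Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facilities often have to be placed in prescribed regions and then joined by a route or a network. If the regions are convex and the interaction graph is given, this is a convex problem. We study the case where the graph has to be chosen too, namely the traveling salesman problem and the Steiner tree problem with $n$ neighborhoods in the plane. Complete enumeration examines $2^{\Theta(n\log n)}$ graphs. For the Euclidean norm and for block norms, with rational input of length $L$, we compute an optimal visiting order or tree in time $2^{O(n)}L^{O(1)}$ if the regions are discs, with any radii and overlaps, or pairwise disjoint convex polygons. For arbitrarily overlapping simple polygons with $m$ vertices in total, the time is $O(m\alpha(n)/n)^nL^{O(1)}$, where $\alpha$ is the inverse Ackermann function.

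**Keywords:** Multifacility Location, Finite Dominating Set, Traveling Salesman Problem with Neighborhoods, Steiner Tree with Neighborhoods, Exact Algorithms

## 1 Introduction

In a constrained multifacility location problem, each facility is placed in its own feasible region so that the total distance between interacting facilities is small. Maier, Ullmert and Hamacher [MUH18] gave a finite dominating set for the planar problem with polyhedral data when the interactions form a given tree. In many applications, however, the interactions are part of the decision. A vehicle may visit the regions in any order, and a pipeline may branch wherever this pays off. This leads to the *traveling salesman problem with neighborhoods* (TSPN) and the *Steiner tree problem with neighborhoods*.

For a tour through points, dynamic programming reduces the $n!$ orders to about $2^n$ states. For regions the state would have to contain a continuous position, whose best value depends on the entire order. To the best of our knowledge, no exact algorithm with a running time of $2^{o(n\log n)}L^{O(1)}$ has been published for either problem, even for discs or for segments.

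In this paper we give such an algorithm. It works in the plane, with unit weights, rational data, and the Euclidean norm or a block norm. Up to a polynomial in the input length, it takes the following time on a Turing machine.

| Regions | Time |
|---|---|
| discs with arbitrary radii and overlaps | $2^{O(n)}$ |
| pairwise disjoint convex polygons of any size | $2^{O(n)}$ |
| segments or polygons of bounded size, with arbitrary overlaps | $O(\alpha(n))^n$ |
| arbitrary simple polygons with $m$ vertices in total | $O(m\alpha(n)/n)^n$ |

The algorithm returns an exactly optimal order or tree, together with the triangle to be visited in each polygon of the last two rows. The locations are then given by one convex program.

The method is a finite dominating set that consists of interaction graphs instead of points. By convexity, a region whose interior is entered by an optimal solution can be dropped from the convex program without changing its value. The solution lies in a single face of the arrangement of the remaining regions, and we show that it can touch them in only few orders. Dropping regions may create new optimal solutions that miss them. A second round of the same argument removes this ambiguity.

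Section 2 reviews related work. Section 3 defines the problems and a regularized version of them. The dominating set is constructed in Section 4 and turned into an exact algorithm in Section 5. Section 6 lists open questions.

## 2 Literature Review

For a fixed tree, polyhedral gauges and convex polyhedral regions, the location problem is a linear program, and [MUH18] describes an optimal solution by recursively constructed intersection points. For a fixed order of convex polygons, shortest Euclidean paths can be found in polynomial time [DELM03].

The TSPN goes back to Arkin and Hassin [AH94]. Most theoretical work concerns approximation, see for example [DM03]. The problem is APX-hard already for segments [EFS09]. Exact methods use mixed integer nonlinear programming [GMS13] or branch and bound, in particular for discs, where the problem is called the close-enough TSP [CNPS16]. The latter method already exploits that a tour through some discs may cover the others, but it does not improve on the factorial worst-case bound. Discretizing the regions and applying the algorithm of Bellman, Held and Karp [Bel62, HK62] takes time polynomial in $1/\varepsilon$ for accuracy $\varepsilon$, which is exponential in the number of correct digits. For Euclidean Steiner trees, the general bound quoted in [DHK23] is $2^{O(n\log n)}$.

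We use several known ideas. The exchange argument in Lemma 4.2 is the packing property of optimal tours [SW98, BBKK18]. A set of $n$ points carries only $2^{O(n)}$ crossing-free straight-line graphs [ACNS82], and Francke and Tóth [FT14] proved the same for edges with a bounded number of bends. Lemmas 4.3 and 4.4 are listing versions of their result. We prove them by recursion on cycle separators, a technique used for counting crossing-free structures in [ABRS15]. The argument for discs in Theorem 4.6 is the usual proof that additively weighted Voronoi cells are star-shaped, see [Sha85]. Our contribution is the passage from fixed points to overlapping regions, in Theorems 4.6 and 4.10, and the resulting algorithm.

## 3 Problem Definitions and Regularization

### 3.1 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $|x|$ for the Euclidean norm. A *block norm* is a norm whose unit ball is a polygon. The inverse Ackermann function is normalized so that $\alpha\ge1$. Two segments *cross* if they have exactly one common point and this point is an endpoint of neither. We need four published results.

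**Theorem 3.1**

(i) [Mil86] Every plane triangulation with $\nu$ vertices has a simple cycle with at most $\sqrt{8\nu}$ vertices such that at most $2\nu/3$ vertices lie strictly on either side.

(ii) [PSS88, GSS89] In an arrangement of $\nu$ segments, any two of which share at most one point, every face has $O(\nu\alpha(\nu))$ edges.

(iii) [GLS88] Let a polyhedron be defined by rational inequalities of polynomial encoding length, and suppose that these can be separated in polynomial time. Then linear functions can be minimized over it exactly in polynomial time. The same holds for lexicographic minimization, since each intermediate optimal set is a face.

(iv) [JPT13] Let $C\subseteq\mathbb R^\nu$, $\nu\ge2$, be a compact connected set defined by $\mu$ weak polynomial inequalities, and let $g$ be a further polynomial. Suppose that all these polynomials have degree at most 2 and integer coefficients of absolute value at most $H$, where $H\ge2\nu+2\mu$. Then $\min_C g$ is zero or has absolute value at least $(2^{4+\nu/2}H)^{-\nu4^\nu}$.

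### 3.2 Problem Definitions

The input consists of a norm $\gamma$ and regions $F_1,\dots,F_n\subseteq\mathbb R^2$, where $n\ge3$. The norm is Euclidean or a block norm given by its extreme points. Region $F_k$ is given as a union of $t_k\ge1$ closed convex *pieces* of the following types.

1. Euclidean discs, given by center and radius.
2. Convex polygons. All pieces of this type are required to be pairwise disjoint.
3. Triangles.

Pieces may degenerate to segments or points, so demand points are included. No other restriction is placed on overlaps. All data are rational, $L$ is their encoding length, and $q$ is the number of regions with a piece of type 3.

**Definition 3.2**
A *topology* $T$ is a cycle (in the tour problem) or a tree (in the tree problem), some of whose vertices carry distinct labels from $[n]$. The other vertices are *free*. The set of labels is $I(T)$, and $T$ is *complete* if $I(T)=[n]$. With $x_k$ denoting the location of the vertex labelled $k$, the location problem of $T$ is

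$$\min\ \Phi_T(X):=\sum_{vw\in E(T)}\gamma(x_v-x_w)\qquad\text{s.t. } x_k\in F_k\quad\forall k\in I(T).\tag{$P_T$}$$

Its optimal value is $\operatorname{val}(T)$. The task is to find a complete topology of minimum value, and this value is denoted by $\mathrm{OPT}$.

The *network* $\Gamma(T,X)$ is the union of the segments $[x_v,x_w]$ with $vw\in E(T)$. A missing label can be *inserted* at any point of the network by subdividing an edge, at no cost. Hence

$$\Phi_T(X)\ge\mathrm{OPT}\quad\text{if $X$ is feasible for $(P_T)$ and $\Gamma(T,X)$ meets all regions.}\tag{1}$$

Deleting a free leaf or bypassing a free vertex of degree two does not increase the cost. So $\mathrm{OPT}$ is attained by a topology with at most $2n$ vertices.

Every topology is equipped with a start vertex, and with a direction (cycle) or an order of the children of each vertex (tree). Its *traversal* is the closed walk once around the cycle, or the depth-first walk that uses each tree edge twice. Vertices and labels are ordered by their first visit. Subdividing edges preserves the order of the old vertices.

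### 3.3 Regularized Instances

Fix one piece of each region and call it $F_k$ again. For an integer $N\ge2$, put

$$U_N:=\left\{\pm\left(\frac{N^2-j^2}{N^2+j^2},\frac{2jN}{N^2+j^2}\right)\ \middle|\ j=-N,\dots,N\right\},\qquad\gamma_N(x):=\max_{u\in U_N}\langle u,x\rangle .$$

These are unit vectors with angles $2\arctan(j/N)$ modulo $\pi$, so consecutive angles differ by at most $2/N$. A maximizer $u$ for $x\ne0$ therefore makes an angle of at most $1/N$ with $x$. It can be found by binary search, and $U_N$ is never written down. Throughout, *poly* denotes a polynomial in $L$ and $\log N$.

**Definition 3.3**
Let $0<\delta\le1/N$. The *regularized instance* has the norm $\tilde\gamma:=\gamma_N$ if $\gamma$ is Euclidean, and $\tilde\gamma:=\gamma+\gamma_N/N$ otherwise. Its regions are the convex polygons

$$\tilde F_k:=\begin{cases}\{x\mid\gamma_N(x-c_k)\le r_k+\delta^k\}&\text{if $F_k$ is a disc with center $c_k$ and radius $r_k$,}\\ F_k+[-\delta^k,\delta^k]^2&\text{otherwise.}\end{cases}$$

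Each $\tilde F_k$ keeps the type of $F_k$.

**Lemma 3.4**

(i) We have $|\tilde\gamma(x)-\gamma(x)|\le|x|/N$ and $F_k\subseteq\tilde F_k$. Every point of $\tilde F_k$ is within Euclidean distance $(r_k+2)/N$ of $F_k$, where $r_k:=0$ for polygons.

(ii) A polygonal path from $x$ to $y$ of $\tilde\gamma$-length $\tilde\gamma(y-x)$ stays within Euclidean distance $4|y-x|/N$ of $[x,y]$.

(iii) For a suitable $\delta=2^{-\mathrm{poly}}$, the regions $\tilde F_k$ of type 2 are pairwise disjoint, and the regions are in *general position*. This means that no two have edges on a common line, no corner of one lies on the boundary of another, and no point lies on three boundaries.

*Proof.* (i) This follows from $\cos(1/N)|x|\le\gamma_N(x)\le|x|$ and $1/\cos(1/N)\le1+1/N$.

(ii) Let $d_1,d_2,\dots$ be the nonzero edge vectors of the path, and let $d=y-x$. We may assume $d\ne0$. Equality in the triangle inequality for $\tilde\gamma$ implies $\sum_j\gamma_N(d_j)=\gamma_N(d)$. So a maximizer $u\in U_N$ for $d$ is also a maximizer for every $d_j$, and each $d_j$ makes an angle of at most $2/N$ with $d$. The path is thus monotone in direction $d$ and deviates from $[x,y]$ by at most $|d|\tan(2/N)\le4|d|/N$.

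(iii) Disjoint rational polygons have distance at least $2^{-\mathrm{poly}}$, which gives the first claim. Every edge line of $\tilde F_k$ has the form $\langle a,x\rangle=b+b'\delta^k$ with $b'>0$, where $a,b,b'$ have length poly and do not depend on $\delta$. General position can fail in only two ways:

- an edge line of some $\tilde F_k$ coincides with an edge line of another region;
- it passes through the intersection of two nonparallel edge lines of regions other than $\tilde F_k$.

Each event forces a polynomial equation in $\delta$ whose coefficients have length poly and whose coefficient of $\delta^k$ is nonzero. Such an equation has no root in $(0,2^{-\mathrm{poly}}]$. $\square$

## 4 Finite Dominating Sets of Topologies

In this section we work only with a regularized instance and omit the tildes. In particular, $\Phi_T$, $\operatorname{val}$ and $\mathrm{OPT}$ refer to that instance.

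**Definition 4.1**
Let $c:=2\cdot441^2$. A polygonal curve is *sparse* if it has at most $6n$ segments, all of positive length, every point lies on at most $c$ of them, and at most $6cn$ pairs of them intersect.

**Lemma 4.2**
Let $T$ be complete with at most $3n$ vertices, and let $X$ be feasible with $\Phi_T(X)=\mathrm{OPT}$. Then the curve traced by the traversal, with edges of length zero omitted, is sparse.

*Proof.* All distances in this proof are measured by $\gamma$. We claim that a ball of radius $r>0$ meets at most $441^2$ edges of length at least $r$.

Each such edge contains a segment $[a,b]$ of length $r$ inside the concentric ball of radius $2r$. In the tour problem, let $a$ precede $b$ in the direction of the cycle. Choose a maximal subset of the larger ball with pairwise distances at least $r/5$. Comparing areas shows that it has at most $21^2=441$ points. If the claim fails, the pigeonhole principle gives segments $[a,b]$ and $[a',b']$ on different edges with

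$$\gamma(a-a')<2r/5,\qquad\gamma(b-b')<2r/5 .$$

Subdivide the edges at these four points and add the edges $aa'$ and $bb'$. In the tour problem, delete $ab$ and $a'b'$, which leaves a single cycle. In the tree problem, delete $ab$, which leaves a connected graph, and take a spanning tree. In both cases the cost decreases, a contradiction.

By the claim, each point lies on at most $441^2$ edges of positive length, and each such edge meets at most $441^2$ edges that are at least as long. The traversal uses every edge at most twice, so the lemma follows. $\square$

The next two lemmas concern fixed points. The running times are stated up to a polynomial in the encoding length of these points.

**Lemma 4.3**
Let $P$ be a set of rational points and $\nu\ge|P|$. Consider all graphs with at most $\nu$ vertices, among them $P$, that have a plane straight-line drawing with each vertex of $P$ at its own position. In time $2^{O(\nu)}$ one can compute a list that contains each of them, up to renaming the vertices outside $P$.

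*Proof.* For all $Q\subseteq P$ and $|Q|\le h\le\nu$ we build a list $\mathcal L(Q,h)$ for the graphs with exactly $h$ vertices and fixed points $Q$. If $h$ is at most a large constant $h_0$, we list all graphs.

Let $h>h_0$ and consider a drawing of such a graph $G$. Add an enclosing triangle and complete the drawing to a triangulation. Theorem 3.1(i) gives a separating simple polygon $Z$ with at most $s:=\sqrt{8(h+3)}$ vertices. Let $V_1$ be the vertices of $G$ inside or on $Z$, let $V_2$ be those outside or on $Z$, and put $h_i:=|V_i|$. Then

$$h\le h_1+h_2\le h+s,\qquad h/4\le h_i\le3h/4.\tag{2}$$

The graph $G$ arises from $G[V_1]$ and $G[V_2]$ by identifying at most $s$ pairs of vertices.

The closed region bounded by $Z$ is a union of at most $s$ triangles. Only $O(h^2)$ subsets of $Q$ are cut out by closed half-planes, and they can be listed in polynomial time. Hence there are $h^{O(s)}$ possibilities for $Q\cap V_1$, and we can list them without knowing $Z$. The set $Q\cap V_2$ consists of $Q\setminus V_1$ and at most $s$ further points.

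We form $\mathcal L(Q,h)$ by trying all these pairs of subsets, all sizes satisfying (2), all members of the two smaller lists, and all identifications. Let $\lambda(h)$ be the logarithm of the largest length of a list for $h$ vertices, counting repetitions. For an absolute constant $c'$,

$$\lambda(h)\le c'\sqrt h\log h+\max_{(2)}\bigl(\lambda(h_1)+\lambda(h_2)\bigr).$$

Choose $h_0\ge8$ so large that $s+c'\sqrt h\log h\le0.1h^{2/3}$ for $h>h_0$. Then choose $a\ge1$ such that $\lambda(h)\le a(h-h^{2/3})$ for $2\le h\le h_0$. By (2),

$$h_1^{2/3}+h_2^{2/3}\ge h/(3h/4)^{1/3}\ge1.1h^{2/3}.$$

For $h>h_0$, induction now gives

$$\lambda(h)\le c'\sqrt h\log h+a(h+s-1.1h^{2/3})\le a(h-h^{2/3}).$$

There are $2^{O(\nu)}$ lists, each of length $2^{O(\nu)}$. $\square$

**Lemma 4.4**
Let $P$ be a set of rational points and $\nu\ge|P|$. Consider polygonal curves with at most $\nu$ segments and at most $\nu$ intersecting pairs of segments. In time $2^{O(\nu)}$ one can compute a list containing every ordering of $P$ that is a subsequence of the vertex sequence of such a curve.

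*Proof.* Split every segment at its midpoint. Keep the vertices of the subsequence fixed, and move all other vertices slightly and generically. Every segment now has a moved endpoint. So no vertex lies on a segment that is not incident to it, and no three segments pass through one crossing. Disjoint segments stay disjoint, so there are at most $4\nu$ crossings.

Put a vertex at each crossing. The result is a plane straight-line graph with at most $7\nu$ vertices and maximum degree at most four. The curve is a walk in this graph that has at most $10\nu$ edges and visits each point of $P$ once. It therefore suffices to take the graphs of maximum degree at most four from Lemma 4.3 and to enumerate the $2^{O(\nu)}$ walks of at most this length in each. $\square$

We now pass from points to regions.

**Definition 4.5**
Let $S\subseteq[n]$. An ordering of $S$ is a *contact order* if there is a sparse curve that avoids $\operatorname{int}(F_k)$ for all $k\in S$ and passes vertices $x_k\in F_k$, $k\in S$, in this order. Consecutive $x_k$ may be the same vertex.

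**Theorem 4.6**
Suppose that all regions $F_k$, $k\in S$, have the same type. Then one can compute a list $\mathcal W(S)$ containing all contact orders of $S$. Its length is at most $2^{O(n)}$ for types 1 and 2, and at most $2^{O(n)}\alpha(n)^{|S|}$ for type 3. The running time is this bound times poly.

*Proof.* Assume $|S|\ge2$, and take a curve and points $x_k$ as in Definition 4.5. Each $x_k$ lies on the boundary of $F_k$. Call distinct points $p_k\in F_k$ *anchors* if the *spokes* $[p_k,x_k]$ satisfy:

- (A1) the spokes of $j\ne k$ can meet only in the point $x_j=x_k$;
- (A2) no segment of the curve crosses a spoke.

Suppose that anchors are known. Extend the curve by the detours $x_k\to p_k\to x_k$. The new curve visits the anchors in the contact order and has $O(n)$ segments.

It also has $O(n)$ intersecting pairs. By (A1) and general position, every spoke meets at most one other spoke. By (A2), a spoke meets a segment of the old curve only if an endpoint of one lies on the other. Each endpoint lies on at most two spokes and at most $c$ old segments.

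So Lemma 4.4, applied to the anchors, finds the contact order. It remains to give a short list of tuples $(p_k)_{k\in S}$ that contains anchors for every curve.

*Case 1: type 1.* We take $p_k:=c_k$. Write $R_k=r_k+\delta^k$. Apart from $x_k$, the spoke lies in $\operatorname{int}(F_k)$, which gives (A2). Suppose that the spokes of $j\neq k$ share a point $z$. For $i=j,k$ put

$$a_i:=\gamma_N(x_i-z)=R_i-\gamma_N(z-c_i),$$

and assume $a_j\le a_k$. Since $x_j\notin\operatorname{int}(F_k)$,

$$R_k\le\gamma_N(x_j-c_k)\le a_j+\gamma_N(z-c_k)\le R_k .$$

Thus equality holds throughout and $a_j=a_k$. Let $u\in U_N$ be a maximizer for $x_j-c_k$. By equality, $u$ is also a maximizer for $x_j-z$. If $a_j>0$, this vector is a positive multiple of $x_j-c_j$, and therefore

$$\langle u,x_j-c_k\rangle=R_k,\qquad\langle u,x_j-c_j\rangle=R_j .$$

Then the edges of $F_j$ and $F_k$ with normal $u$ lie on one line, contrary to general position. Hence $a_j=a_k=0$ and $z=x_j=x_k$. This proves (A1). It also shows that the centers are distinct whenever $S$ has a contact order.

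*Case 2: type 2.* Take any rational interior point $p_k$ of $F_k$. The spokes are disjoint, and (A2) holds as in Case 1.

*Case 3: type 3.* Each region has at most seven edges. Consider the arrangement of the edges of all $F_k$ with $k\in S$, and put

$$W:=\mathbb R^2\setminus\bigcup_{k\in S}\operatorname{int}(F_k).$$

By general position, near each of its points $W$ is the whole plane, a half-plane, the outer wedge at a corner of one region, or a wedge between crossing edges of two regions. This has two consequences. Each component of $W$ is the closure of one face of the arrangement. Moreover, if a point of $W$ lies in $F_k$ for some $k\in S$, then it lies on a closed edge of that face which belongs to the boundary of $F_k$.

The curve is connected, so it lies in the closure of one face $f$. For each $k\in S$ choose an edge of $f$ on the boundary of $F_k$ that contains $x_k$, and let $p_k$ be its midpoint. Distinct edges meet only in endpoints, which gives (A1). A segment crossing the spoke of $k$ would enter $\operatorname{int}(F_k)$, which gives (A2).

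There are $O(n^2)$ faces. If $e_k$ edges of $f$ belong to $F_k$, then $\sum_ke_k=O(|S|\alpha(n))$ by Theorem 3.1(ii). By the inequality of arithmetic and geometric means, $f$ contributes $\prod_ke_k\le O(\alpha(n))^{|S|}$ tuples. $\square$

**Example 4.7**
No such bound holds for overlapping convex polygons with many vertices. Let $n\ge5$, and number $n^2$ equally spaced points on a circle consecutively. Let $F_k$ be the convex hull of the points whose number is congruent to $k$ modulo $n$. For a permutation $\pi$, draw the tangents to the circle at the points $(j-1)n+\pi(j)$, $j\in[n]$. They bound a convex polygon whose boundary enters no region and touches the regions in the order $\pi$. So all $n!$ orderings are contact orders.

### Regions That Are Entered

Theorem 4.6 says nothing about regions that a solution enters. The next example shows why we cannot simply forget them.

**Example 4.8**
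We ignore the regularization here. Consider Euclidean tours through the segments $[0,10]\times\{0\}$ and $[0,10]\times\{1\}$ and the disc with center $(5,1/2)$ and radius $1/4$. The doubled vertical segment at abscissa $5$ is optimal and enters the disc. Without the disc the optimal value is the same, but now every abscissa in $[0,10]$ is optimal, and most of them miss the disc. If we slide the tour to the left as far as feasibility permits, it stops at $19/4$. There the disc is touched but not entered, so Theorem 4.6 applies to it.

**Definition 4.9**
A *candidate* is a pair $(T_1,T_2)$ of topologies with the following properties.

(i) $T_1$ has at most $2n$ vertices, and $T_2$ arises from $T_1$ by subdividing edges with at most $n$ new vertices, which may be free or labelled.

(ii) Put $S_1:=I(T_1)$ and $S_2:=I(T_2)\setminus S_1$, and split both sets by type. Each of the six resulting sets $S$ appears in $T_2$ in an order from $\mathcal W(S)$.

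Restrict all optimal solutions of $(P_{T_2})$ to the vertices of $T_1$, listed in traversal order. The lexicographically smallest of these vectors, if it exists, is the *skeleton* of the candidate.

**Theorem 4.10**
Some candidate $(T_1,T_2)$ has a skeleton $Y$ with $\Phi_{T_1}(Y)=\mathrm{OPT}$ such that every region is within Euclidean distance $4\ell/N$ of $\Gamma(T_1,Y)$. Here $\ell$ is the sum of the Euclidean edge lengths of $(T_1,Y)$.

*Proof.*

*Step 1: erasing the entered regions.* Let $T_0$ be an optimal complete topology with at most $2n$ vertices, and let $X^0$ be optimal for $(P_{T_0})$. Put

$$S_1:=\{k\in[n]\mid\Gamma(T_0,X^0)\cap\operatorname{int}(F_k)=\emptyset\}.$$

Obtain $T_1$ from $T_0$ by erasing all labels outside $S_1$, so that their vertices become free. If a feasible solution of $(P_{T_1})$ is close enough to $X^0$, its network still meets $\operatorname{int}(F_k)$ for all $k\notin S_1$. By (1) it costs at least $\mathrm{OPT}$. So $X^0$ is a local minimizer of the convex problem $(P_{T_1})$, and

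$$\operatorname{val}(T_1)=\mathrm{OPT}.\tag{3}$$

*Step 2: sliding.* Let $\mathcal S$ be the finite set of complete topologies obtained from $T_1$ by subdividing edges with one new vertex for each label outside $S_1$. Consider all pairs $(T,X)$ such that $T\in\mathcal S$, $X$ is feasible for $(P_T)$, and $\Phi_T(X)=\mathrm{OPT}$.

Such a pair exists, because the missing labels can be inserted into $\Gamma(T_1,X^0)$. For each $T$ the set of these $X$ is compact. Hence we can choose a pair $(T,X)$ for which the restriction $Y$ of $X$ to $V(T_1)$ is lexicographically smallest. Put

$$S_2:=\{k\notin S_1\mid\Gamma(T,X)\cap\operatorname{int}(F_k)=\emptyset\},$$

and obtain $T_2$ from $T$ by erasing all labels outside $S_1\cup S_2$.

*Step 3: $(T_1,T_2)$ is a candidate.* Condition (i) is clear. Every subset of $S_1$ has the same order in $T_2$ as in $T_0$. This is a contact order by Lemma 4.2 applied to $(T_0,X^0)$. Every subset of $S_2$ appears in a contact order by Lemma 4.2 applied to $(T,X)$. The two sets use different curves, so it does not matter whether $\Gamma(T,X)$ enters regions of $S_1$.

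*Step 4: $Y$ is its skeleton.* A feasible solution of $(P_{T_2})$ restricts to a feasible solution of $(P_{T_1})$ of no larger cost. By (3), $X$ is therefore optimal for $(P_{T_2})$.

Suppose that an optimal solution $X'$ of $(P_{T_2})$ has a restriction lexicographically smaller than $Y$. The same is then true of $X+\tau(X'-X)$ for all $\tau\in(0,1]$. For small $\tau$, the network of this solution meets $\operatorname{int}(F_k)$ for all $k\notin S_1\cup S_2$. Insert these labels, and then bypass the vertices whose labels were erased in Step 2, all of which have degree two. This yields a feasible solution for a topology in $\mathcal S$. Its cost is at most $\mathrm{OPT}$, hence equal to it, and its restriction is smaller than $Y$. This contradicts the choice of $(T,X)$.

*Step 5: distances.* By (3) and the triangle inequality,

$$\mathrm{OPT}\le\Phi_{T_1}(Y)\le\Phi_T(X)=\mathrm{OPT}.$$

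So for each edge $vw$ of $T_1$, the path replacing it in $(T,X)$ has length exactly $\gamma(x_v-x_w)$. Every point $x_k\in F_k$ lies on one of these paths, and Lemma 3.4(ii) completes the proof. $\square$

## 5 Application to Exact Algorithms

We return to the original instance, so tildes again mark regularized data. The first lemma states the accuracy at which a nearly optimal topology must be optimal.

**Lemma 5.1**
One can compute $\eta\in(0,1]$ with $\log(1/\eta)\le2^{O(n)}L^{O(1)}$ and the following property. Let $T,T'$ be complete topologies with at most $3n$ vertices, each with its own choice of pieces. Then their values are equal or differ by at least $\eta$.

*Proof.* Confining the free vertices to a square of side $2^{L^{O(1)}}$ does not change the values. So we may assume that every vertex $v$ has a compact convex region $F_v$.

Orient the edges of $T'$, and let $B^\circ$ be the polar of the unit ball of $\gamma$. For vectors $u_e\in B^\circ$, let $w_v$ be the sum of the $u_e$ entering $v$ minus the sum of those leaving $v$. The minimax theorem gives

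$$\operatorname{val}(T')=\max_{(u_e)}\ \sum_v\ \min_{x\in F_v}\langle w_v,x\rangle .$$

Hence $\operatorname{val}(T)-\operatorname{val}(T')$ is the minimum of $\sum_{e\in E(T)}l_e-\sum_{v\in V(T')}s_v$ subject to

$$X\text{ feasible for }(P_T),\qquad l_{vw}\ge\gamma(x_v-x_w),\qquad u_e\in B^\circ,\qquad s_v\le\min_{x\in F_v}\langle w_v,x\rangle .$$

For a polygon, the last condition is one linear inequality per corner. For a disc it reads $\langle w_v,c_v\rangle-s_v\ge r_v|w_v|$. Any condition $y\ge|z|$ can be written as $y\ge0$ and $y^2\ge|z|^2$. Finally, the bounds $|l_e|,|s_v|\le2^{L^{O(1)}}$ can be added without changing the minimum.

We obtain a compact convex set in $O(n)$ variables. It is defined by $L^{O(1)}$ inequalities of degree at most two with coefficients of length $L^{O(1)}$. Now clear denominators and apply Theorem 3.1(iv). $\square$

Choose an integer $\Lambda\ge2$ of length $L^{O(1)}$ such that all regions lie in $\{x\mid|x|\le\Lambda\}$ and $|x|/\Lambda\le\gamma(x)\le\Lambda|x|$ for all $x$. Put

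$$D:=6n\Lambda^3,\qquad\varepsilon:=\eta/4,\qquad N:=\lceil12n\Lambda D/\varepsilon\rceil .$$

**Algorithm 1: Finding an optimal topology**

**Data:** an instance of the tour or tree problem.
**Result:** one piece of each region and a complete topology.

1. For every choice of pieces $F_1,\dots,F_n$, form the regularized instance and the lists $\mathcal W(S)$.
2. For every candidate $(T_1,T_2)$ of such an instance that has a skeleton $Y$:
   - (a) For each $k$, compute a point $z_k\in\Gamma(T_1,Y)$ at minimum Euclidean distance from $F_k$. For a disc, take a point nearest to its center.
   - (b) Compute a rational $x_k\in F_k$ with $|x_k-z_k|\le\operatorname{dist}(z_k,F_k)+1/N$.
   - (c) Erase all labels of $T_1$, insert each label $k$ at $z_k$, and move its vertex to $x_k$. Call the result $(T^*,X^*)$.
   - (d) Evaluate $\Phi_{T^*}(X^*)$ in the norm $\gamma$ with error at most $\varepsilon$.
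3. Return the pieces and the topology $T^*$ with the smallest computed cost.

**Lemma 5.2**
With the returned pieces, the returned topology has value $\mathrm{OPT}$.

*Proof.* Joining arbitrary points of the regions shows $\mathrm{OPT}\le2n\Lambda^2$. So an optimal solution has Euclidean length at most $2n\Lambda^3$. Consider the pieces that it visits. It is feasible for their regularized instance, so Lemma 3.4(i) and $N\ge2\Lambda$ give

$$\widetilde{\mathrm{OPT}}\le\mathrm{OPT}+2n\Lambda^3/N\le3n\Lambda^2 .$$

Take the candidate and the skeleton $Y$ from Theorem 4.10. Since $\tilde\gamma(x)\ge|x|/(2\Lambda)$, we have $\ell\le D$. By Lemma 3.4(i), the cost of $(T_1,Y)$ in the norm $\gamma$ is at most $\mathrm{OPT}+2D/N$. Theorem 4.10 and Lemma 3.4(i) also give

$$|x_k-z_k|\le\frac{4D}N+\frac{\Lambda+2}N+\frac1N\le\frac{5D}N .$$

Each inserted vertex has degree two, so moving it costs at most $10\Lambda D/N$. For this candidate, therefore,

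$$\Phi_{T^*}(X^*)\le\mathrm{OPT}+\frac{2D+10n\Lambda D}{N}\le\mathrm{OPT}+\varepsilon .$$

Every pair $(T^*,X^*)$ formed by the algorithm is feasible and has at most $3n$ vertices. Allowing for the evaluation errors, the returned topology has a value between $\mathrm{OPT}$ and $\mathrm{OPT}+3\varepsilon<\mathrm{OPT}+\eta$. By Lemma 5.1 this value is $\mathrm{OPT}$. $\square$

### Running Time of Algorithm 1

There are $\prod_kt_k$ choices of pieces. For each of them, a candidate is determined by four items.

1. The shape of $T_2$, which is a cycle or an ordered rooted tree with at most $3n$ vertices. There are $2^{O(n)}$ shapes.
2. For each vertex, whether it belongs to $T_1$, and whether it is free or has a label of type 1, 2 or 3. There are at most $8^{3n}$ possibilities.
3. The disjoint sets $S_1$ and $S_2$, with at most $3^n$ possibilities.
4. Six members of the lists $\mathcal W(S)$. Since $S_1$ and $S_2$ together contain at most $q$ labels of type 3, Theorem 4.6 leaves at most $2^{O(n)}\alpha(n)^q$ possibilities.

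In the regularized instance, $(P_{T_2})$ is a linear program with one extra variable per edge. Its inequalities have length poly, and binary search in $U_N$ separates them in time poly. By Theorem 3.1(iii), we can compute the skeleton, or find that none exists, in time poly. Steps (a)–(d) take time poly as well. Since $\log N\le2^{O(n)}L^{O(1)}$, every factor poly is at most $2^{O(n)}L^{O(1)}$. Together with Lemma 5.2, this proves the main result.

**Theorem 5.3**
Consider the planar tour or tree problem with the Euclidean norm or a block norm and rational data of length $L$. Let each region $F_k$ be a union of $t_k$ pieces, each of which is a disc, a member of one pairwise disjoint family of convex polygons, or a triangle. Let $q$ regions have a piece of the last type. Then Algorithm 1 computes an optimal choice of pieces and an optimal topology in

$$2^{O(n)}\cdot\alpha(n)^q\cdot\prod_{k=1}^nt_k\cdot L^{O(1)}$$

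bit operations.

**Corollary 5.4**
For these norms and rational data, an optimal order for the planar TSPN, and an optimal topology for the planar Steiner tree problem with neighborhoods, can be computed in time

(i) $2^{O(n)}L^{O(1)}$ for arbitrary discs or for pairwise disjoint convex polygons;

(ii) $O(m\alpha(n)/n)^nL^{O(1)}$ for arbitrary simple polygons, segments and points with $m$ vertices in total.

*Proof.* In (i) we have $t_k=1$ and $q=0$. In (ii), a region with $m_k$ vertices is a union of at most $m_k$ possibly degenerate triangles, and $\prod_km_k\le(m/n)^n$. $\square$

**Remark 5.5**
The solution $X^*$ found by the algorithm is feasible and costs less than $\mathrm{OPT}+\eta$. For block norms and polygonal regions, one more linear program gives exactly optimal locations. In the tree case this program is an instance of the problem studied in [MUH18]. With discs or the Euclidean norm, optimal locations may be irrational, and smaller values of $\varepsilon$ give any further accuracy in the objective.

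## 6 Conclusion and Future Research

We have shown that, in the plane, the best tour or tree through $n$ regions can be found without factorial enumeration for three classes of regions. The time is single-exponential for discs and for disjoint convex polygons. It is larger by a factor of at most $\alpha(n)^n$ for overlapping polygons of bounded size.

The constants in the exponents are large, and we have not proved any lower bound on the running time. It is open whether the factor $\alpha(n)^n$ can be removed. For overlapping convex polygons with $n^{\Omega(1)}$ vertices each, our bound remains $2^{\Omega(n\log n)}$, and Example 4.7 shows that counting contact orders cannot improve it in general. Our proofs use a single symmetric norm, unit weights and, for trees, free junctions. They therefore do not cover the weights and gauges of [MUH18], or spanning trees with neighborhoods [BFP17]. Finally, it would be interesting to know whether a single-exponential algorithm exists for balls in three dimensions.
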